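# A parity dichotomy for very small formulations of special ordered sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huchette and Vielma showed that, if the set of codes may have holes, the SOS2 constraint has an ideal embedding formulation with two control variables and four general inequalities, however many alternatives it has. We ask whether a formulation of constant size also exists for SOS$k$, where $k$ consecutive variables may be nonzero. The answer depends on the parity of $k$. For even $k$, two control variables and $4k-4$ inequalities suffice. For odd $k\ge3$, the smallest embedding formulation with $d$ alternatives has $\Theta(\log^* d)$ inequalities, where $\log^*$ is the iterated logarithm. The lower bound holds for arbitrary real codes in any dimension, and the upper bound is attained by integer codes of polynomial magnitude. For odd $k$ we also show that two control variables require polynomially many inequalities, and that the number of logarithms one can save is proportional to the number of control variables.

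## 1 Introduction

Consider a point $\lambda$ of the unit simplex in $\mathbb R^{d+k-1}$ whose nonzero components must lie among $k$ consecutive positions. This is the special ordered set constraint of order $k$, or SOS$k$, and it is a disjunction with $d$ alternatives. SOS2 [2] models univariate piecewise linear functions. SOS3 models piecewise linear functions on a strip of triangles $\{i,i+1,i+2\}$. General orders are studied in [8, 12].

The embedding approach of Vielma [16] supplies a natural family of formulations for such constraints. One labels each alternative with a code and takes the convex hull of the labeled alternatives. The result is ideal and has no auxiliary continuous variables, but its size depends heavily on the codes. With binary codes, SOS2 needs exactly $2\lceil\log_2 d\rceil$ general inequalities [16].

Huchette and Vielma [7] observed that any codes in convex position can be used, as long as the branching rule excludes the holes between them. With two control variables, they obtained $O(d)$ inequalities for every combinatorial disjunctive constraint, and just four for SOS2. For $k\ge3$ we know of no earlier bound for embedding formulations better than $O(d)$. Among traditional ideal formulations, that of Lyu, Hicks and Huchette [12] uses at most $\lceil\log_2 d\rceil+k-2$ binary variables and twice as many general inequalities.

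It is natural to ask whether constant size is peculiar to SOS2. A simple example shows what might go wrong. For SOS2, it is enough that the segments between consecutive codes use few directions, and their lengths can be chosen freely to keep the codes in convex position. For SOS3, all three sides of each triangle of consecutive codes must use few directions. These directions determine the triangle up to scale, and neighboring triangles share a side, so all freedom in the lengths is lost. One might expect matters only to get worse as $k$ grows. In fact, the freedom returns at every even order.

Our contributions are the following.

- **Constant-size formulations for every even order.** We give an explicit integer encoding on a parabola for which SOS$k$ needs at most $4k-4$ inequalities. For $k=2$ this is the count in [7].
- **A lower bound for every odd order.** For odd $k\ge3$, every embedding formulation needs $\Omega(\log^*d)$ inequalities. The proof rests on a rigidity theorem for sliding convex hulls and on a bound for iterated homothetic copies in convex position.
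- **A matching construction.** We build encodings with $O(\log^*d)$ control variables and inequalities for every $k$. The same arguments give the trade-off between control variables and inequalities.

These results concern formulations with one code per alternative, as in [7, 16]. Section 5.3 shows that the lower bound needs this assumption. The constants in our construction for odd $k$ are large, and we make no computational claims for it.

Several of our tools have precedents. Parallel redrawings and chains of triangles are standard in the theory of indecomposable polytopes [10, 13, 14]. Our pigeonhole recursion is the one Cooper and Rorabaugh [4] use for Zimin words. Gaining one exponential at each stage of a construction is familiar from Stockmeyer's nested counters [15] and from the stepping-up argument in [3]. In a related direction, Korsky [11] constructs lattice paths with no three collinear vertices whose length is doubly exponential in the dimension. Our paths must be in convex position, but they may change scale.

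## 2 Preliminaries

Throughout, $k\ge2$ is fixed, $d\ge2k$, and $n=d+k-1$. Constants in asymptotic notation may depend on $k$. We use the following notation.

- $[\![i,j]\!]=\{i,\dots,j\}$ and $[\![j]\!]=[\![1,j]\!]$.
- $\Delta^n$ is the unit simplex in $\mathbb R^n$, and $P(T)$ is its face of points supported on $T$.
- Logarithms have base 2, and $\log^{(j)}$ is the $j$-fold logarithm.
- $\operatorname{tw}_0(x)=x$ and $\operatorname{tw}_{j+1}(x)=2^{\operatorname{tw}_j(x)}$. The least $j$ with $\operatorname{tw}_j(1)\ge d$ is $\log^*d$.

### 2.1 The embedding approach

The SOS$k$ constraint is $\lambda\in\bigcup_{i=1}^dP(T^i)$, where $T^i=[\![i,i+k-1]\!]$.

**Definition 1.** An *encoding* is a sequence $H=(h^i)_{i=1}^d$ of distinct points of $\mathbb R^r$, called *codes*, that are in *convex position*: each is a vertex of $\operatorname{Conv}(H)$. Its *embedding formulation* is $\{(\lambda,z)\in Q_k(H):z\in H\}$, where
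$$Q_k(H)=\operatorname{Conv}\Big(\bigcup_{i=1}^dP(T^i)\times\{h^i\}\Big).$$
The $r$ components of $z$ are the *control variables*.

This is an ideal formulation of SOS$k$, and convex position is necessary [7, Propositions 1 and 2]. A branching scheme in the sense of [7] is always available. Given $H'\subseteq H$ and $\hat z\in\operatorname{Conv}(H')\setminus H$, take a hyperplane through $\hat z$ that contains no code, and branch on the convex hulls of the codes of $H'$ on its two sides.

**Definition 2.** The *size* of $H$ is the least number of inequalities involving $z$ in a description of $Q_k(H)$ by linear equations and inequalities. Let $m_k(d,r)$ be the least size of an encoding in $\mathbb R^r$, and let $m_k(d)=\min_{r\ge2}m_k(d,r)$.

The count of general inequalities in [7] leaves out bounds on single variables. At most $2r$ of these involve $z$. Since size always exceeds $\dim(H)$, as we see next, the least total number of control variables and general inequalities lies between $m_k(d)/2$ and $2m_k(d)$.

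### 2.2 Windows

For $v\in[\![n]\!]$, the *window* $W_v=\operatorname{Conv}\{h^i:v\in T^i\}$ is the convex hull of at most $k$ consecutive codes. It is *full* if it has $k$ codes, which happens when $k\le v\le d$. Write $Z=W_1+\dots+W_n$. The following is the Cayley trick [6] in our setting.

**Proposition 1.** *The size of $H$ is the number of facets of $Z$. If $b^1,\dots,b^m$ are their outer normals, then $(\lambda,z)\in Q_k(H)$ if and only if*
$$b^j\cdot z\le\sum_{v=1}^n\max_{i:v\in T^i}\{b^j\cdot h^i\}\,\lambda_v\quad\forall j\in[\![m]\!],\qquad(\lambda,z)\in\Delta^n\times\operatorname{aff}(H).\tag{1}$$

*Proof.* Grouping the extreme points $(\mathbf e^v,h^i)$ by $v$ gives
$$Q_k(H)=\Big\{(\lambda,z):\lambda\in\Delta^n,\ z\in\sum\nolimits_v\lambda_vW_v\Big\}.$$
When every $\lambda_v$ is positive, $\sum_v\lambda_vW_v$ has affine hull $\operatorname{aff}(H)$ and the same facet normals as $Z$. So $Q_k(H)$ and (1) agree for such $\lambda$, and they agree everywhere by taking closures. Conversely, fixing $\lambda=(1/n,\dots,1/n)$ in any description of $Q_k(H)$ gives a description of $Z/n$. ∎

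The edge directions of $Z$ are exactly those of the windows. Each edge of $Z$ is an intersection of $\dim(H)-1$ facets. Hence, if $H$ has size $m$ and its windows have $K$ edge directions up to sign, then
$$\dim(H)<m,\qquad K\le\min\{2^m,\ m^{\dim(H)-1}\}.\tag{2}$$

### 2.3 Summary of main contributions

Our main result determines the growth of $m_k(d)$ for every $k$.

**Theorem 1.**

*(a) If $k$ is even, then $m_k(d)\le m_k(d,2)\le4k-4$, and $m_k(d)\ge k$ for all large $d$.*

*(b) If $k\ge3$ is odd, then*
$$\big(\tfrac12-o(1)\big)\log^*d\ \le\ m_k(d)\ \le\ O(\log^*d).$$
*The upper bound is attained by integer codes with entries of magnitude at most $d^{3+o(1)}$.*

For odd $k$, we can also say what a fixed number of control variables achieves.

**Theorem 2.** *Let $k\ge3$ be odd. Then $m_k(d,2)\ge\big((d-k+1)/2\big)^{1/k}$. For fixed $r\ge2$ and $j\ge1$, and for all large $d$,*
$$m_k(d,r)\ge\log^{(2r+2)}d\qquad\text{and}\qquad m_k\big(d,(4k+1)(6j+14)\big)\le\log^{(j)}d.$$

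The theorems follow from three statements.

1. **[Proposition 2]** For even $k$, an interleaved moment curve encoding has size at most $4k-4$.
2. **[Proposition 3]** For every $k$, a recursively built ladder encoding has size linear in its dimension, for a fixed range of digits.
3. **[Proposition 4]** Unless many consecutive codes are coplanar, $d$ is bounded by a tower of height linear in the dimension.

The three longest proofs are deferred to Section 6.

## 3 Encodings for special ordered sets

### 3.1 An interleaved moment curve encoding

Let $k$ be even. The *interleaved encoding* is
$$h^i=(\xi_i,\xi_i^2),\qquad\xi_i=3d\,(i\bmod k)+(-1)^i\,i\qquad\forall i\in[\![d]\!].\tag{3}$$
The numbers $\xi_i$ fall into $k$ disjoint clusters, ordered by the residue of $i$ modulo $k$. The indices in one cluster have the same parity, so the $\xi_i$ are distinct and (3) is an encoding. As $i$ grows, neighboring clusters are traversed in opposite directions. This ordering also occurs in the zigzag paths of Füredi et al. [5].

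For example, $k=4$ and $d=8$ give $\xi=(23,50,69,4,19,54,65,8)$. The chord $h^ih^j$ has slope $\xi_i+\xi_j$, so the chords $h^ih^{i+1}$ have slopes $73,119,73,23,73,119,73$. The chords $h^ih^{i+3}$ have slopes $27,69,123,69,27$. Both sequences have period four.

### 3.2 Ladders

For odd $k$ we need long paths in convex position whose step lengths change only gradually. We will repeatedly use the following *fiber principle*. Suppose that an affine map sends a finite sequence onto a set in convex position, and that the terms in each fiber are distinct and in convex position. Then all terms are distinct and in convex position, because each fiber consists of the terms on one face of their convex hull.

Fix an integer $B\ge1$. A *move* on $\mathbb Q^R$ is one of the maps
$$y\mapsto2y,\qquad y\mapsto y/2,\qquad y\mapsto y+\delta\mathbf e^a\quad(a\in[\![R]\!],\ \delta\in\mathbb Z,\ 1\le|\delta|\le B).$$
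The inverse of a move is a move.

**Definition 3.** A *ladder* of *length* $L\ge1$ is a sequence $y^0,\dots,y^L\in\mathbb Q^R$ of distinct points in convex position, with $y^0=\mathbf e^1$ and $y^1=2\mathbf e^1$, together with a move taking $y^t$ to $y^{t+1}$ for each $t\in[\![L-1]\!]$. For $t\ge1$, the *level* $\ell_t$ is the number of doublings minus the number of halvings between $y^1$ and $y^t$. We require $\ell_t\ge0$. The *height* is $\ell_L$ and the *peak* is $\max_t\ell_t$.

The pair $(1,2)$ is a ladder in $\mathbb Q^1$ with height and peak zero. The next lemma, proved in Section 6.1, gains an exponential at the cost of six coordinates. The idea is that a trip up and down a ladder of height $g$ can add any $g$-bit number to a new coordinate, one digit per level.

**Lemma 1.** *Suppose that $\mathbb Q^R$ contains a ladder of height $g$ and peak $c$. Let $J$ be a positive integer with $J^2\le B2^g$. Then $\mathbb Q^{R+6}$ contains*

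*(i) a ladder of height $J$ and peak at most $J+c$, and*

*(ii) a ladder of length greater than $J$ and peak $c$.*

Given a number of stages $s\ge2$, set
$$g_s=d,\qquad g_{i-1}=\lceil2\log g_i\rceil\quad\forall i\in[\![2,s]\!],\qquad B=g_1^2.\tag{4}$$
Starting from $(1,2)$, apply part (i) with $J=g_1,\dots,g_{s-1}$ in turn, and then part (ii) with $J=d$. We obtain a ladder in $\mathbb Q^{6s+1}$ of length greater than $d$ and peak $c\le g_1+\dots+g_{s-1}$.

### 3.3 The ladder encoding

We turn this ladder into an encoding in two steps. First, let $\rho=6s+2$, and for $t\ge1$ define
$$\mu_t=2^{-\ell_t},\qquad x^t=\mu_t\,(y^t,1)\in\mathbb Q^\rho.$$
The points $x^t$ lie on distinct extreme rays of the cone over the ladder, so they are distinct and in convex position. An addition changes $x^t$ by $\mu_t\delta\mathbf e^a$, a doubling by $-\tfrac12\mu_t\mathbf e^\rho$, and a halving by $\mu_t\mathbf e^\rho$. Thus
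$$x^{t+1}-x^t=\mu_t\delta_t\mathbf e^{a_t},\qquad\mu_{t+1}/\mu_t\in\{\tfrac12,1,2\},\tag{5}$$
where $a_t\in[\![\rho]\!]$ and $\delta_t$ takes at most $2B+1$ values.

Second, we separate these steps by padding. For each $a\in[\![\rho]\!]$, add a *block* of $4k$ new coordinates with unit vectors $\mathbf f^{a,1},\dots,\mathbf f^{a,4k}$. Arrange all unit vectors on the cycle
$$\mathbf e^1,\ \mathbf f^{1,1},\dots,\mathbf f^{1,4k},\ \mathbf e^2,\ \mathbf f^{2,1},\ \dots,\ \mathbf e^\rho,\ \mathbf f^{\rho,1},\dots,\mathbf f^{\rho,4k}.\tag{6}$$
Start a walk at $(x^1,\mathbf 0)$ and do the following for $t=1,2,\dots$:

- Take the *main step* $\mu_t\delta_t\mathbf e^{a_t}$.
- Go forward around (6) from $\mathbf e^{a_t}$ to $\mathbf e^{a_{t+1}}$, making a full turn if they are equal. For each block vector $\mathbf f$ passed, take the step $\mu_{t+1}\mathbf f$.

The first $d$ points of this walk form the *ladder encoding with $s$ stages*. The points lying over one $x^t$ are linked by steps along distinct coordinate axes, so they are affinely independent. By the fiber principle we have an encoding, with $(4k+1)(6s+2)$ control variables.

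Every step is an integer multiple of $2^{-c-1}$ times a unit vector and has length at most $B$. After translating $h^1$ to the origin and scaling, the codes are therefore integer vectors with entries of magnitude at most $2^{c+1}Bd$.

## 4 Very small formulations for special ordered sets

### 4.1 A constant-size formulation for even orders

For the interleaved encoding, write $b^{i,j}=\operatorname{sgn}(\xi_j-\xi_i)\,(\xi_i+\xi_j,-1)$.

**Proposition 2.** *Let $k$ be even and let $H$ be the encoding (3). Then $Q_k(H)$ is described by (1) with the following $4k-4$ vectors as normals:*
$$b^{i,i+1},\ b^{i+k-1,i}\quad\forall i\in[\![k]\!],\qquad\qquad b^{j,1},\ b^{d,d-j+1}\quad\forall j\in[\![2,k-1]\!].$$

*Proof.* Take a window with codes $h^i,\dots,h^j$, where $i<j$. Its indices have distinct, cyclically consecutive residues modulo $k$. Hence its boundary, traversed counterclockwise, is $h^i\to h^{i+1}\to\dots\to h^j\to h^i$, and its outer normals are $b^{i,i+1},\dots,b^{j-1,j}$ and $b^{j,i}$.

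For odd $q$ we have
$$(-1)^ii+(-1)^{i+q}(i+q)=(-1)^{i+1}q.$$
Both $1$ and $k-1$ are odd, so $\xi_i+\xi_{i+1}$ and $\xi_i+\xi_{i+k-1}$ depend only on $i\bmod k$. The signs of the corresponding differences also depend only on $i\bmod k$. The first $2k$ vectors in the list therefore include every $b^{i,i+1}$ and the closing normal of every full window. The other $2k-4$ are the closing normals of the shorter windows.

Thus the list contains every facet normal of the polygon $Z$. An inequality of the form (1) is valid for any vector $b$, so Proposition 1 gives the result. ∎

### 4.2 An iterated-logarithmic formulation for every order

A Minkowski sum of a few simplices can have exponentially many facets. The padding in Section 3.3 prevents this by confining each facet normal to a short arc of the cycle (6). We prove the following in Section 6.2.

**Proposition 3.** *There is a constant $C_k$ such that the ladder encoding with $s$ stages has size at most $C_k\,s\,B^{8k}$, where $B$ is given by (4).*

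*Proof of the upper bounds in Theorems 1 and 2.* Proposition 2 handles even $k$.

For Theorem 1(b), take $s=\log^*d$. Downward induction gives $g_i\le4\operatorname{tw}_i(1)$, since for $i\ge2$ this bound implies
$$g_{i-1}\le4+2\operatorname{tw}_{i-1}(1)\le4\operatorname{tw}_{i-1}(1).$$
So $B\le64$ and the size is $O(\log^*d)$. Also, $g_{s-1}=\lceil2\log d\rceil$ and every earlier $g_i$ is $O(\log\log d)$. Hence $c\le(2+o(1))\log d$, and the entries of the codes have magnitude at most $d^{3+o(1)}$.

For Theorem 2, take $s=j+2$. Then $g_1=O(\log^{(j+1)}d)$, so the size is $O\big((\log^{(j+1)}d)^{16k}\big)$. This is at most $\log^{(j)}d$ for large $d$. ∎

## 5 Lower bounds

In this section $k\ge3$. A *run* is a list of at least $k$ consecutive codes, and its windows are the full windows whose codes all belong to it. Two codes of a run are *joined* if they span an edge of one of its windows.

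### 5.1 Planar and nonplanar runs

Parity enters only through the next lemma. The chord maps in its proof are classical; see John [9].

**Lemma 2.** *Let $k$ be odd. A coplanar run whose windows have at most $K$ edge directions has at most $2K^k$ windows.*

*Proof.* Replace each side of the convex hull of the run by a very flat circular arc. This gives a strictly convex closed curve through all its codes. For a direction $e$, let $\sigma_e$ exchange the ends of each chord parallel to $e$ and fix the two points where a line parallel to $e$ supports the curve. This map reverses cyclic order.

List the vertices of a window cyclically as $y_1,\dots,y_k$, and let $e_1,\dots,e_k$ be the directions of its successive edges. Then $y_1$ is fixed by $\sigma_{e_k}\circ\dots\circ\sigma_{e_1}$. As $k$ is odd, this composition reverses cyclic order, so it has at most two fixed points. The directions and $y_1$ determine the window. Hence each of the $K^k$ lists of directions occurs at most twice. ∎

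Outside the plane, no parity argument is needed. A *parallel redrawing* of a run is a map $\gamma$ from its codes to $\mathbb R^r$ such that $\gamma(x)-\gamma(y)$ is a scalar multiple of $x-y$ whenever $x$ and $y$ are joined. A single window, such as a cube, can have many parallel redrawings. We show in Section 6.3 that a long nonplanar run has only the trivial ones.

**Lemma 3.** *If a run has at least $k^7$ codes and is not coplanar, then each of its parallel redrawings has the form $\gamma(x)=\alpha x+a$, with $\alpha\in\mathbb R$ and $a\in\mathbb R^r$.*

### 5.2 Homothetic cubes

A *homothety* is a map $x\mapsto\alpha x+a$ with $\alpha>0$. A *homothetic cube of order* $0$ is a single point. One of order $j+1$ is a disjoint union $X\cup\phi(X)$, where $X$ has order $j$ and $\phi$ is a homothety.

**Lemma 4.** *A homothetic cube in convex position in $\mathbb R^r$ has order at most $2r$.*

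*Proof.* We use induction on $r$, the case $r=0$ being trivial. Let $r\ge1$, and write a cube of order $j\ge2$ in convex position as
$$Y=X\cup\phi(X)\cup\psi(X)\cup\psi\phi(X),\qquad\phi(x)=\alpha x+a,\quad\psi(x)=\beta x+b,$$
where $X$ has order $j-2$. Put $v=b$ if $\beta=1$, and $v=(\beta-1)a-(\alpha-1)b$ otherwise. We show that $X$ stays in convex position when projected along $v$.

Fix $x\in X$, and define
$$w=\phi(x)-x,\qquad t_0=\psi(x)-x,\qquad t_1=\psi\phi(x)-\phi(x).$$
For $i,i'\in\{0,1\}$, choose a vector $u_{ii'}$ that is maximized over $Y$ only at $\psi^{i'}\phi^i(x)$. Since $\alpha,\beta>0$, it is maximized over $X\cup\phi(X)$ only at $\phi^i(x)$, and over $X$ only at $x$. Consequently:

- $u_{ii'}\cdot w$ is positive if $i=1$ and negative if $i=0$;
- $u_{ii'}\cdot t_i$ is positive if $i'=1$ and negative if $i'=0$.

If $\beta=1$, then $v=t_0$, and so $u_{00}\cdot v<0<u_{01}\cdot v$. If $\beta\ne1$, direct expansion gives
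$$v=\alpha^i(\beta-1)\,w-(\alpha-1)\,t_i\qquad\text{for both }i=0\text{ and }i=1.$$
For each $i$, choose $i'$ so that the second term's contribution to $u_{ii'}\cdot v$ is zero or has the same sign as the first term's. The two resulting values of $u_{ii'}\cdot v$ are nonzero and have opposite signs.

In both cases $v\ne\mathbf 0$, and some convex combination of the $u_{ii'}$ is orthogonal to $v$. This combination is still maximized over $X$ only at $x$. As $v$ does not depend on $x$, orthogonal projection onto $v^\perp$ is injective on $X$ and its image is in convex position. The image is a homothetic cube of order $j-2$, so $j-2\le2(r-1)$. ∎

**Proposition 4.** *Let $H$ be an encoding in $\mathbb R^r$ whose windows have at most $K$ edge directions, and let $N\ge\max\{k^7,2K+1\}$ be an integer. If no $N$ consecutive codes are coplanar, then $d<\operatorname{tw}_{2r+1}(4N^2)$.*

*Proof.* The *type* of a run records which pairs of positions are joined and, for each such pair, the unit vector from the earlier code to the later one. Runs of $M$ codes have at most $(2K+1)^{kM}$ types.

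Suppose that two runs of $M\ge N$ codes have the same type. The map matching their codes in order is a parallel redrawing of the first run. By Lemma 3 it has the form $x\mapsto\alpha x+a$, and $\alpha>0$ because the unit vectors agree.

Let $N_0=N$ and $N_{j+1}=N_j\big((2K+1)^{kN_j}+1\big)$. We claim that every run of $N_j$ codes contains a homothetic cube of order $j$. This is clear for $j=0$. For the inductive step, split a run of $N_{j+1}$ codes into disjoint runs of $N_j$ codes. Two of them have the same type. A cube of order $j$ in the first and its homothetic image in the second form a cube of order $j+1$.

Lemma 4 now gives $d<N_{2r+1}$. Since $N_j\ge\max\{k^7,2K+1\}$, we have
$$N_{j+1}\le N_j^{2kN_j}\le2^{N_j^2},$$
and so $4N_{j+1}^2\le2^{4N_j^2}$. Therefore $N_j\le\operatorname{tw}_j(4N^2)$ for every $j$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Let $H\subset\mathbb R^r$ have size $m$, and let its windows have $K$ edge directions.

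Suppose first that $k$ is odd. If $r=2$, Lemma 2 and (2) give $d-k+1\le2m^k$. In general, Lemma 2 shows that no $k^7+2K^k$ consecutive codes are coplanar, so
$$d<\operatorname{tw}_{2r+1}\big(4(k^7+2K^k)^2\big).\tag{7}$$
For fixed $r$, the bound $K\le m^r$ turns (7) into $\log^{(2r+1)}d=O(m^{2rk})$. This implies $m\ge\log^{(2r+2)}d$ for large $d$. For unrestricted $r$, we may work in $\operatorname{aff}(H)$, so that $r<m$ and $K\le2^m$. Then (7) gives
$$\log^*d\le2m+\log^*m+O(1),$$
which proves the lower bound in Theorem 1(b).

Now suppose that $k\ge4$ is even and $m<k$; the bound for $k=2$ is immediate from (2). By (2), both $\dim(H)$ and $K$ are bounded in terms of $k$. For large $d$, Proposition 4 then shows that some full window $W$ is a $k$-gon.

For an edge $e$ of $W$, take a vector $u$ that is maximized over $W$ exactly on $e$. Write $u$, within the span of the edge directions, as a nonnegative combination of normals of facets of $Z$ containing the face on which $u$ is maximized. Each of these normals is maximized over $W$ on a face containing $e$. They are not all constant on $W$, so one is maximized exactly on $e$. Distinct edges give distinct facets, contradicting $m<k$. ∎

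### 5.3 The role of one code per alternative

The lower bound disappears if extra codes may be spent on proper faces of the alternatives. There are $k-1$ ways to cut $[\![n]\!]$ into intervals of length $k-1$, allowing shorter intervals at the two ends. A point $\lambda\in\Delta^n$ satisfies SOS$k$ exactly when its interval sums satisfy SOS2 for all of these partitions. Indeed, two positions are at distance at least $k$ exactly when some partition has an entire interval strictly between them.

For large $d$, apply Proposition 2 with order 2 to each partition. The combined system has $2k-2$ control variables and $4k-4$ general inequalities. Its relaxation is $\{(\lambda,z):\lambda\in\Delta^n,\ z\in\sum_v\lambda_v\Pi_v\}$, where each $\Pi_v$ is a product of windows, so it is ideal with respect to the product of the encodings. Theorem 1 therefore gives an unbounded gap between embedding formulations and general ideal branching formulations, already for SOS3.

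## 6 Omitted proofs

### 6.1 Proof of Lemma 1

Let $w^0,\dots,w^L$ be the given ladder, with levels $\ell_1=0,\dots,\ell_L=g$. Write points of $\mathbb Q^{R+6}$ as $(w,p,q,\sigma,\kappa)$, where $p,q\in\mathbb Q^2$ are *registers* and $\sigma,\kappa\in\mathbb Q$. The moves of the given ladder extend to $\mathbb Q^{R+6}$: additions leave the new coordinates alone, while doublings and halvings scale them.

**Trips.** Take $\beta\in2^{-g}\mathbb Z^2$ with $\|\beta\|_\infty\le B$. Write
$$\beta=\sum_{\ell=0}^g2^{-\ell}\delta^\ell,\qquad\delta^0=\lfloor\beta\rfloor,\quad\delta^1,\dots,\delta^g\in\{0,1\}^2.$$
A *trip* adding $\beta$ to a chosen register starts at a point with $w=w^1$ and proceeds as follows.

1. Follow the moves from $w^1$ to $w^L$. At the first point of each level $\ell\in[\![0,g]\!]$, add $\delta^\ell$ to the register, one nonzero coordinate at a time.
2. Add 1 to $\kappa$.
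3. Return from $w^L$ to $w^1$ by the inverses of the given ladder's moves.

Every level in $[\![0,g]\!]$ occurs, because a move changes the level by at most one. A vector added at level $\ell$ has been multiplied by $2^{-\ell}$ when the trip ends. So the trip adds $\beta$ to the chosen register and restores $\sigma$ and the other register. We need two further properties, for each $i\in[\![L]\!]$.

- **(T1)** Over $w^i$, both $\sigma$ and the other register equal $2^{\ell_i}$ times their starting values.
- **(T2)** The points that the trip visits over $w^i$ are affinely independent.

Property (T1) is immediate. For (T2), the visits over $w^i$ before step 2 are linked by at most two additions along distinct axes, and they share one value of $\kappa$. There is exactly one later visit, and its value of $\kappa$ is larger by $2^{\ell_i-g}$.

**The new ladder.** Take $\theta=2$ for part (i) and $\theta=1$ for part (ii). Let $\pi_j=2^{-g}(j,j^2)$. For $0\le j<J$,
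$$\|\pi_{j+1}-\theta\pi_j\|_\infty\le2^{-g}J^2\le B,$$
so one trip can change a register from $\theta\pi_j$ to $\pi_{j+1}$.

Start at $(w^0,\mathbf 0,\mathbf 0,0,0)$. Round $j$ begins with $(w,p,q,\sigma)=(w^0,\pi_j,\pi_j,0)$ and has six parts.

| Part | Action | Resulting $(w,p,q,\sigma)$ |
|---|---|---|
| a | double if $\theta=2$; add $\mathbf e^1$ if $\theta=1$ | $(w^1,\theta\pi_j,\theta\pi_j,0)$ |
| b | trip changing $q$ | $(w^1,\theta\pi_j,\pi_{j+1},0)$ |
| c | add 1 to $\sigma$ | $(w^1,\theta\pi_j,\pi_{j+1},1)$ |
| d | trip changing $p$ | $(w^1,\pi_{j+1},\pi_{j+1},1)$ |
| e | subtract $\mathbf e^1$ | $(w^0,\pi_{j+1},\pi_{j+1},1)$ |
| f | subtract 1 from $\sigma$ | $(w^0,\pi_{j+1},\pi_{j+1},0)$ |

Perform rounds $0,\dots,J-1$, followed by part (a) of round $J$.

The first two points are $\mathbf e^1$ and $2\mathbf e^1$, and the length exceeds $J$. Each trip ends at its starting level, never goes below it, and rises exactly $c$ above it. If $\theta=2$, the trips of round $j$ start at level $j$ and the last point has level $J$. If $\theta=1$, all trips start at level 0. This gives the stated height and peaks.

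**Convex position.** We apply the fiber principle three times. The values of $w$ are in convex position, so fix $w=w^i$. In this fiber $\sigma$ takes only two values, so fix $\sigma$ as well.

If $i=0$, the remaining points have distinct values of $p$, all on one parabola.

If $i\ge1$ and $\sigma=0$, then (T1) gives $p=2^{\ell_i}\theta\pi_j$ in round $j$. These values lie on a parabola and determine $j$. For $j<J$, the points with this value of $p$ are the visits over $w^i$ of the trip in part (b), so (T2) applies. For $j=J$ there is at most one point.

If $i\ge1$ and $\sigma\ne0$, the same argument applies to $q=2^{\ell_i}\pi_{j+1}$ and the trip in part (d). Hence all points are distinct and in convex position. ∎

### 6.2 Proof of Proposition 3

Delete any coordinate that no step of the encoding uses, and regard all vectors as zero there. Since every step is parallel to a coordinate axis, $Z$ is then full-dimensional. Let $u$ be the outer normal of a facet of $Z$.

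**Cutting the cycle.** For each block $a$, define
$$U_a(i)=u\cdot(\mathbf f^{a,1}+\dots+\mathbf f^{a,i})\qquad\forall i\in[\![0,4k]\!],$$
and let $j_a$ maximize $U_a$ over $[\![k,3k]\!]$. Cut the cycle (6) just after each $\mathbf f^{a,j_a}$. This leaves $\rho$ arcs, one containing each $\mathbf e^a$. Write $u=u^1+\dots+u^\rho$, where $u^a$ is supported on the arc containing $\mathbf e^a$.

We claim that every window has a code maximizing all of $u^1,\dots,u^\rho$ over that window. A window spans at most $k-1$ consecutive steps. If these lie in one arc, then all but one of the $u^a$ are constant on it, and the claim is clear.

Otherwise the window crosses the cut in some block $a$. Write $j=j_a$ and $U=U_a$. Since $k\le j\le3k$, all steps of the window belong to this block and have a common length $\mu$. Up to translation, its codes are
$$\mu(\mathbf f^{a,1}+\dots+\mathbf f^{a,i})\qquad\forall i\in I,$$
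for an interval $I$ with $j\in I\subseteq[\![j-k,j+k]\!]$. On these codes, the two parts of $u$ that meet at the cut take the values
$$\mu\,U(\min\{i,j\})\qquad\text{and}\qquad\mu\,U(\max\{i,j\}),$$
up to additive constants. All other parts are constant.

If $j\ge2k$, then $[\![j-k,j]\!]\subseteq[\![k,3k]\!]$, so every $i\ge j$ in $I$ maximizes the first function. The second always has a maximizer with $i\ge j$. If $j<2k$, then $[\![j,j+k]\!]\subseteq[\![k,3k]\!]$, and the symmetric argument applies. This proves the claim.

Summing over the windows gives
$$\max_{z\in Z}u\cdot z=\sum_a\max_{z\in Z}u^a\cdot z.$$
Hence every point of the facet maximizes every $u^a$, so each $u^a$ is a multiple of $u$. Their supports are disjoint, and therefore $u=u^a$ for a single $a$. In particular, $u$ is supported on the set $I_a$ of at most $8k+1$ coordinates given by $\mathbf e^a$ and its two neighboring blocks.

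**Counting normals.** The hyperplane $u^\perp$ is spanned by edge directions of $Z$. So $u^\perp\cap\mathbb R^{I_a}$ is spanned by the projections of at most $8k$ of these directions, and they determine $u$ up to a scalar.

Each edge direction is a sum of fewer than $k$ consecutive steps, at most one of which is a main step. Up to scale, the sum is determined by its starting position on the cycle, its number of steps, and whether it contains a main step, together with $\delta_t$ and $\mu_{t+1}/\mu_t$ if it does. Its projection to $\mathbb R^{I_a}$ is zero unless it starts within $k$ positions of $I_a$. By (5), there are only $O(B)$ projections up to scale.

Each $a$ therefore contributes $O(B^{8k})$ facets. Since $\rho=6s+2$, Proposition 1 completes the proof. ∎

### 6.3 Proof of Lemma 3

Fix a parallel redrawing $\gamma$. For joined codes, define the *factor* $\tau_{xy}$ by $\gamma(x)-\gamma(y)=\tau_{xy}(x-y)$. Call a set of codes *rigid* if $\gamma$ agrees on it with some map $x\mapsto\alpha x+a$, where $\alpha\in\mathbb R$. A joined pair is rigid. The vertex set of a face of a window is rigid exactly when all edges of that face have the same factor. We also have the following rule.

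- **(R)** If $S$ is rigid and $x$ is joined to two members of $S$, then $S\cup\{x\}$ is rigid.

To see this, subtract the map $x\mapsto\alpha x+a$ from $\gamma$, so that $\gamma$ vanishes on $S$. If $x$ is joined to distinct $y,y'\in S$, then $\gamma(x)$ is a multiple of both $x-y$ and $x-y'$. No three codes are collinear, so $\gamma(x)=\mathbf 0$.

Call an affine plane $E$ *loose* in a window $W$ if $W\cap E$ is a two-dimensional face of $W$, possibly $W$ itself, whose vertex set is not rigid. By (R), such a face has at least four vertices.

**Step 1: loose planes persist.** Let $W$ and $W'$ be consecutive windows of the run, in either order, and suppose that $E$ is loose in $W$. We show that $E$ is loose in $W'$, and that $W\subseteq E$ implies $W'\subseteq E$.

Let $x$ be the code that belongs only to $W$, and $x'$ the code that belongs only to $W'$. Let $S$ be the set of vertices of $F=W\cap E$ other than $x$. Then $|S|\ge3$, so $S$ affinely spans $E$. Also, $S$ is not rigid, since otherwise (R) would make the vertex set of $F$ rigid.

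The members of $S$ lie along a path of edges of $F$. If $x'$ were joined to all of them, applying (R) along this path would make $S\cup\{x'\}$ rigid. Hence some $y\in S$ is not joined to $x'$.

Choose $u$ that is maximized over $W$ exactly on $F$, taking $u=\mathbf 0$ if $F=W$. Every neighbor of $y$ in the graph of $W'$ is a code of $W$, so none has a larger value of $u$. Thus $y$ maximizes $u$ over $W'$. The face $F'$ of $W'$ on which $u$ is maximized therefore has vertex set $S$ or $S\cup\{x'\}$.

If $x'\in F'\setminus E$, then $F'$ is a pyramid with apex $x'$, and $x'y$ is an edge. This is impossible, so $F'\subseteq E$. As $u$ is constant on $E$, we get $F'=W'\cap E$. This face contains $S$, so $E$ is loose in $W'$. If $W\subseteq E$, then $u=\mathbf 0$ and $W'=F'\subseteq E$.

All windows of the run thus have the same set $\mathcal E$ of loose planes. Each such plane is spanned by three codes of the first window, so $|\mathcal E|\le\binom k3$.

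**Step 2: there are no loose planes.** Suppose that $\mathcal E\ne\emptyset$. A two-dimensional window would lie in a loose plane, and by Step 1 so would the whole run. Hence every window has dimension at least three.

Take any window $W$, and let $F=W\cap E$ for some $E\in\mathcal E$. At some vertex $y$ of $F$, the two edges $e$ and $e'$ of $F$ have different factors. Consider the graph of the vertex figure of $W$ at $y$. Its nodes are the edges of $W$ at $y$, and its edges are the two-dimensional faces at $y$.

The vertex figure has dimension at least two. By Balinski's theorem [1], the graph of a $j$-dimensional polytope is $j$-connected, so some path from $e$ to $e'$ avoids $F$. The factor changes somewhere along this path, which gives a second two-dimensional face at $y$ that is not rigid. Therefore every window contains a code lying on two distinct planes of $\mathcal E$.

Two distinct planes share at most two codes, since no three codes are collinear. So at most $2\binom{|\mathcal E|}2<k^6$ codes lie on two planes of $\mathcal E$. But the run contains $k^6$ windows with pairwise disjoint sets of codes, a contradiction.

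**Step 3: the run is rigid.** Since $\mathcal E=\emptyset$, the factor is constant on each two-dimensional face of the first window. That window has dimension at least two, so its graph and the graphs of its vertex figures are connected. All its edges therefore have the same factor, and its codes form a rigid set. Each later code is the last code of some window, and so is joined to at least two earlier codes. By (R), the whole run is rigid. ∎
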